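# Superposing Unknown States up to a Random Phase Takes Θ(1/ε) Copies: The Cost of Removing the Reset Circuit from Quantum Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Zhang, Tao and Su mitigate barren plateaus in the quantum denoising diffusion probabilistic model (QuDDPM) by superposing its Haar-random input with a trainable state. Their circuit needs a reset unitary that undoes the preparation of each particular input. We determine the cost of one such step when the input is available only as $r$ copies, with the relative phase allowed to depend on the inputs and the measurement record.

For $n\ge2$ qubits and weights $\alpha,\beta$, the optimal worst-case root-mean-square trace-distance error is $\Theta(\alpha\beta/r)$, uniformly in $n$. The lower bound allows arbitrary ancillas and post-selection. The upper bound is attained with $O(n^2r^2)$ gates and no post-selection, even when both states are unknown. This settles, up to constants, the random superposition problem left open by Gavorová.

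For a Haar-random input, the lower bound persists when only the output ensemble must be reproduced in Wasserstein distance, provided that $r$ and the number of recorded bits are at most $2^n$. With one copy, as in the original QuDDPM, and between $2n$ and $o(2^n)$ recorded bits, the optimal squared distance at equal weights tends to $(1-\sqrt\pi/2)/2\approx0.057$.

## I. Introduction

Quantum diffusion models generate ensembles of quantum states by denoising a random input, which we call the seed. In QuDDPM [1], the seed is Haar-random and each denoising cycle applies a unitary and measures some ancillas. The generated sample is the pure state left after the measurements. The trained circuit does not depend on the seed.

Cao et al. [2] identified the Haar-random seed as a source of barren plateaus. Their improved QuDDPM adds a trainable state vector to the state being denoised. They implement this sum with post-selection and a controlled unitary $U_{\rm reset}$ that returns the current state to $|0^n\rangle$. This unitary is built from the preparation history of each sample. They ask for implementations with less overhead, and the most direct saving would be to remove it.

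Without the reset, the step becomes an instance of superposing an unknown state. Exact superposition from single copies is impossible in general [3, 4], although it is possible with a promised overlap with a reference state [4] or for orthogonal qubits [5]. Gavorová [6] ruled out accurate worst-case superposition from any number of copies when the relative phase is a function of the inputs alone. She showed that tomography succeeds if the phase may also depend on a measurement outcome. She called this task *random superposition* and left its efficient and optimal implementation open. For error $\varepsilon$ at fixed weights, tomography needs $\Omega(2^n/\varepsilon^2)$ copies.

In this work we show that $\Theta(1/\varepsilon)$ copies are necessary and sufficient, for fixed weights and every $n\ge2$. The construction removes the dependence on dimension and also improves the dependence on accuracy quadratically. The lower bound uses the fact that amplitudes are holomorphic in the seed: an output whose weights are nearly constant cannot follow the seed as it moves.

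A generative model only has to match a distribution, so we also prove lower bounds for ensembles. From a fixed input, $m$ measured bits produce at most $2^m$ states [7], and universality can be obtained by covering state space [8]. This count gives no bound for a Haar-random seed, which already supplies a continuum of states. Nevertheless, we show that the original QuDDPM needs $\Omega(2^n)$ measured ancillas to reproduce the first cycle of the improved model below an explicit, sharp error threshold.

## II. Overview of the Superposition Step

### A. The step in the improved QuDDPM

Let $d=2^n$, and fix $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$. The first denoising cycle of [2] is

$$\psi\longmapsto \frac{\alpha\phi+\beta\psi}{\|\alpha\phi+\beta\psi\|}. \tag{1}$$

Here $\phi$ is the state prepared by the auxiliary circuit. The vector $\psi$ is the seed after the data circuit, and is still Haar-random.

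### B. Reset-free protocols

An *$r$-copy protocol* is a finite family of operators

$$K_y:(\mathbb C^d)^{\otimes r}\to\mathbb C^d,\qquad \sum_yK_y^\dagger K_y\le I.$$

The operators may depend on $\phi,\alpha,\beta$, but not on $\psi$. The *record* $y$ lists all measurement outcomes and random choices in an accepted run. It occurs with probability $\|\Psi\|^2$ and leaves the state spanned by $\Psi=K_y\psi^{\otimes r}$. A discarded register can be measured and its outcome appended to $y$.

The protocol has *$m$ recorded bits* if it has at most $2^m$ accepted records. An original QuDDPM with $T$ cycles and $n_A$ ancillas has $r=1$ and $m=Tn_A$. We assume that acceptance has positive probability, and all probabilities are conditioned on it.

### C. Error measures

For nonzero vectors, let

$$D(u,v)=\sqrt{1-\frac{|\langle u|v\rangle|^2}{\|u\|^2\|v\|^2}}=\frac{\operatorname{dist}(u,\mathbb Cv)}{\|u\|}$$

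be the trace distance between the corresponding states. Thus $D^2$ is the infidelity. We set $D=1$ if a vector is zero.

Copies carry no information about the global phase of $\psi$. Following the random superposition model [6], the error of a run is

$$\mathrm{err}=\inf_\chi D(\Psi,\alpha\phi+\beta e^{i\chi}\psi).$$

For ensembles we use the Wasserstein distance of [1]. Its square $W_2^2$ is the minimum of $\mathbb E D^2$ over couplings. The target ensemble $\mu$ is the law of

$$\alpha\phi+\beta\eta,\qquad \eta\text{ a Haar-random unit vector in }\phi^\perp.$$

For a Haar-random $\psi$, its normalized projection $\psi^\perp$ onto $\phi^\perp$ is Haar-random and independent of $\langle\phi|\psi\rangle$. Moreover,

$$\mathbb E\|\psi-\psi^\perp\|^2\le2\,\mathbb E|\langle\phi|\psi\rangle|^2=2/d. \tag{2}$$

The ensemble generated by Eq. (1) is therefore within $\beta\sqrt{2/d}$ of $\mu$.

## III. Limits of Reset-Free Protocols

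Let $\psi$ be Haar-random in a subspace $V$ of dimension at least two. Write

$$K_yz^{\otimes r}=\alpha P_y(z)\phi+\beta R_y(z),\qquad R_y(z)\perp\phi,\qquad N_y(z)=\|K_yz^{\otimes r}\|.$$

Both $P_y$ and $R_y$ are homogeneous holomorphic polynomials of degree $r$. Call the protocol *$\delta$-accurate* if some random unit vector $\eta\perp\phi$, jointly distributed with $(y,\psi)$, satisfies

$$\mathbb E\,D^2(\Psi,\alpha\phi+\beta\eta)\le\alpha^2\beta^2\delta^2.$$

We need two lemmas, proved in Appendices A and B.

**Lemma 1.** *A $\delta$-accurate protocol satisfies*

$$\mathbb E\,\frac{(|P_y(\psi)|-\|R_y(\psi)\|)^2}{N_y(\psi)^2}\le\delta^2,\qquad \Pr[D(R_y(\psi),\eta)>4\delta]\le\frac1{16}.$$

**Lemma 2.** *Let the protocol be $\delta$-accurate with $0<\delta\le10^{-3}$. Put $\tau=1/(10^4r+1)$ and fix $0<t\le\tau$. Given $(y,\psi)$, draw $\psi'$ uniformly among the states of $V$ with $D^2(\psi,\psi')=t$. With probability at least $3/4$,*

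$$D^2(R_y(\psi),R_y(\psi'))\le500\,\delta\qquad\text{and}\qquad N_y(\psi')^2\ge0.8\,N_y(\psi)^2.$$

These lemmas give our two general lower bounds.

**Theorem 3 (copies).** *Let $n\ge2$ and let $\psi$ be Haar-random in $\phi^\perp$. Every $r$-copy protocol satisfies*

$$\sqrt{\mathbb E\,\mathrm{err}^2}\ \ge\ 10^{-7}\,\frac{\alpha\beta}{r}.$$

The bound then holds for some fixed $\psi$. It also holds when $\phi$ is supplied as copies, since a protocol that knows $\phi$ can prepare them.

**Theorem 4 (ensembles).** *There is a universal $c>0$ with the following property. Let $n\ge2$ and let $\psi$ be Haar-random in $\mathbb C^d$. The output ensemble $\nu$ of any $r$-copy protocol with $m$ recorded bits satisfies*

$$W_2(\nu,\mu)\ \ge\ c\,\frac{\alpha\beta}{r}\,\bigl(r2^m\bigr)^{-1/(d-2)}.$$

*In particular, $W_2(\nu,\mu)=\Omega(\alpha\beta/r)$ when $r,m\le d$.*

*Proof sketch.* By Lemma 2, seeds at distance $\sqrt\tau$ usually give directions $R_y$ within $O(\sqrt\delta)$ of each other. If $R_y(\psi)$ follows $\psi$, then $\delta=\Omega(\tau)$. If it only matches the Haar ensemble, the volume lost in this contraction must be supplied by the records. Appendix C gives the details.

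For one copy we can determine the limiting constant.

**Theorem 5 (one copy).** *Fix $\alpha,\beta$, let $\psi$ be Haar-random in $\mathbb C^d$, and let $2n\le m=o(2^n)$. As $n\to\infty$, the infimum of $W_2^2(\nu,\mu)$ over one-copy protocols with $m$ recorded bits tends to*

$$\varepsilon_*=\frac{1-\sqrt{1-(4-\pi)\alpha^2\beta^2}}2.$$

The proof is in Appendix D. One QuDDPM cycle with $2n$ ancillas and an unrestricted unitary attains this limit. Improving on it by any constant requires $Tn_A=\Omega(2^n)$, whatever the ansatz or training method.

## IV. An Optimal Reset-Free Architecture

### A. Circuit construction

The circuit hides whether a copy of $\psi$ went to the output by storing an uncertain number of copies in reference blocks.

Fix $J\ge1$. For $j=0,\dots,J-1$, take $384(J-j)$ blocks of $2^j$ slots each. A slot is an $n$-qubit register initialized to $|0^n\rangle$. Block $\ell\ge1$ has $k_\ell$ slots and a flag qubit $b_\ell$. One further slot, with flag $b_0$, holds the output. There are at most $768\cdot2^J$ slots.

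**Step 1: Fixing the number of copies.** Prepare $b_0$ in $\alpha|0\rangle+\beta|1\rangle$ and every other flag in $|+\rangle$. Measure only the sum $s=b_0+\sum_{\ell\ge1} k_\ell b_\ell$.

**Step 2: Distributing the copies.** Put $s$ copies of $\psi$ in a queue. For each slot in turn, controlled on its flag, swap it with the head of the queue and shift the queue cyclically. In every branch the queue ends in the all-zero state.

**Step 3: Adding the second state.** Controlled on $b_0=0$, prepare $\phi$ in the output slot. Then erase $b_0$ reversibly, using $b_0=s-\sum_{\ell\ge1} k_\ell b_\ell$.

**Step 4: Measuring the reference.** In each block, apply a CZ gate to each pair of slot qubits independently with probability $1/2$. Measure these qubits in the $X$ basis. Measure the flag in the $X$ or $Y$ basis, chosen uniformly.

The record of a block consists of the quadratic form $Q$ defined by the CZ gates, a bit string $u$, and a label $a\in\mathbb Z_4$ for the flag outcome $\langle0|+i^a\langle1|$. For this record, the amplitude of a full block divided by that of an empty block is

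$$w_\ell=i^a\sum_x(-1)^{Q(x)+u\cdot x}\,\langle x|\psi^{\otimes k_\ell}\rangle. \tag{3}$$

Let $\omega$ collect the block records, and let $p$ be the uniform distribution on them. Define

$$f(z)=\prod_{\ell\ge1}\frac{1+w_\ell z^{k_\ell}}{\sqrt2}=\sum_sf_sz^s,$$

with coefficients outside the range of the polynomial set to zero. Summing over the flags, the unnormalized output for the record $(s,\omega)$ is

$$\Psi=\sqrt{p(\omega)}\,\bigl(\alpha f_s\,\phi+\beta f_{s-1}\,\psi\bigr). \tag{4}$$

### B. Error guarantee

By Eq. (4), it suffices that consecutive coefficients of $f$ nearly agree up to a phase.

**Lemma 6.** *For every $\psi$ there is a function $\hat\vartheta(\omega)$ such that*

$$\mathbb E_{\omega\sim p}\sum_s\bigl|f_{s-1}-e^{i\hat\vartheta}f_s\bigr|^2\le26\cdot4^{-J}.$$

*Proof sketch.* By Parseval's identity, the left side is the mean-square error of a classical phase estimation problem. Blocks of size $2^j$ determine $2^j$ times the phase to constant precision. Appendix E gives the details. The estimate is used only in the analysis, and the circuit never computes it.

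**Theorem 7.** *There is a universal $C$ such that the following hold for all $n,r\ge1$.*

*(a) A circuit with $r$ copies of $\psi$, one controlled preparation of $\phi$, $O(n^2r^2)$ further gates and no post-selection achieves $\sqrt{\mathbb E\,\mathrm{err}^2}\le C\alpha\beta/r$ for every $\psi$ and $\phi$.*

*(b) The same holds with $r$ copies of an unknown $\phi$ in place of its preparation circuit.*

*(c) For a Haar-random seed in $\mathbb C^d$ and known $\phi$, an $r$-copy protocol with at most $Cn^2r^2$ recorded bits accepts with probability at least $1-r/d$ and achieves $W_2(\nu,\mu)\le C\alpha\beta/r$.*

The proof is in Appendix F. Parts (a) and (b) match Theorem 3 for all $r$ and all weights. Part (c) matches Theorem 4 whenever $Cn^2r^2\le m\le2^n$.

### C. Distinctions from other superposition protocols

Estimating a Haar-random state in dimension $d'$ from $r$ copies gives mean fidelity at most $(r+1)/(r+d')$ [9]. Consider a protocol that always accepts, measures the copies, and prepares its output from the result. By Eq. (5) below, it has $\mathbb E\,\mathrm{err}^2\ge\beta^2(d-2)/(r+d-1)$ for Haar-random $\psi\perp\phi$. This is the tomographic cost quoted in the introduction.

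Ioannou and Mosca [10] used copies of unknown states as a phase reference. Related simulations of a uniformly random phase appear in [11–13], and Steps 1–3 use this idea. Those simulations reproduce the state averaged over the phase, which for one output is an incoherent mixture. Here the reference is measured completely, and the remaining pure state must have the right weights. Step 4 and Lemma 6 provide this guarantee. The repetition schedule is borrowed from Heisenberg-limited phase estimation [14, 15].

## V. Conclusion and Discussion

Up to a record-dependent phase, the reset circuit in one superposition step can be replaced by $\Theta(1/\varepsilon)$ copies of the seed, for fixed weights and $n\ge2$. Post-selection cannot improve this rate. With one copy and $o(2^n)$ measured ancillas, even the output ensemble has a constant error floor.

The free phase is harmless in the first denoising cycle, because the Haar measure is phase invariant. It matters in later cycles, and we do not claim to implement those. Our results concern noiseless state preparation and give no gradient bounds. Except in Theorem 5, the constants are not optimized. The sharp constant for large $r$ and the exact trade-off for $m\gg2^n$ remain open.

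## Appendix A: Proof of Lemma 1

We omit the arguments $y,\psi$. We have $N^2=\alpha^2|P|^2+\beta^2\|R\|^2$ and $|\langle\alpha\phi+\beta\eta|\Psi\rangle|\le\alpha^2|P|+\beta^2\|R\|$. Hence

$$N^2D^2(\Psi,\alpha\phi+\beta\eta)\ge N^2-(\alpha^2|P|+\beta^2\|R\|)^2=\alpha^2\beta^2(|P|-\|R\|)^2.$$

This proves the first claim. Since $\Psi\in\operatorname{span}\{\phi,R\}$, we also have

$$D(\Psi,\alpha\phi+\beta\eta)\ge\operatorname{dist}\bigl(\alpha\phi+\beta\eta,\operatorname{span}\{\phi,R\}\bigr)=\beta D(R,\eta). \tag{5}$$

Thus $\mathbb E D^2(R,\eta)\le\delta^2$, and Markov's inequality gives the second claim. ∎

## Appendix B: Proof of Lemma 2

Let $\xi$ be a uniform unit vector in $V$ orthogonal to $\psi$. Write $\bar{\mathbb E}$ for the sum over $y$ of the unweighted Haar average over $(\psi,\xi)$. Rescale all $K_y$ by a common factor so that $\bar{\mathbb E}N^2=1$. The law conditioned on acceptance then has density $N_y(\psi)^2$. Consequently, for $X\ge0$ and $\lambda>0$,

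$$\Pr[X>\lambda N_y(\psi)^2]\le\bar{\mathbb E}X/\lambda. \tag{6}$$

Put $\Delta=\bigl||P|-\|R\|\bigr|$. Lemma 1 gives $\bar{\mathbb E}\Delta^2\le\delta^2$. Since $N$ lies between $|P|$ and $\|R\|$, both are within $\Delta$ of $N$. Therefore $\bar{\mathbb E}(|P|^2+\|R\|^2)\le2(1+\delta)^2$.

**Restriction to a disc.** For $|\zeta|\le1$, set $P(\zeta)=P_y(\psi+\zeta\xi/\sqrt r)$, and define $R(\zeta)$, $N(\zeta)$, $\Delta(\zeta)$ in the same way. For fixed $\zeta$, under the Haar average, the argument is a Haar vector multiplied by $(1+|\zeta|^2/r)^{1/2}$. By homogeneity, each of the second moments above grows by the factor $(1+|\zeta|^2/r)^r\le e$.

Choose $\rho\le1/100$ with $t=\rho^2/(r+\rho^2)$. Let $\langle\cdot\rangle_\rho$ denote the average over $|\zeta|=\rho$, and define

$$A=\bigl\langle|P|^2+\|R\|^2\bigr\rangle_1,\qquad B=\Delta(0)^2+\langle\Delta^2\rangle_\rho.$$

Then $\bar{\mathbb E}A\le6$ and $\bar{\mathbb E}B\le4\delta^2$. By Eq. (6), with probability at least $54/64$,

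$$A\le64N(0)^2,\qquad B\le64\delta^2N(0)^2.$$

Fix such a triple $(y,\psi,\xi)$ and rescale so that $N(0)=1$.

**Absence of zeros.** Both $|P(0)|$ and $\|R(0)\|$ are within $8\delta\le0.008$ of $1$. For $|\zeta|\le1/100$, Cauchy–Schwarz on the Taylor coefficients gives

$$|P(\zeta)-P(0)|,\ \|R(\zeta)-R(0)\|\le\frac{\sqrt A\,|\zeta|}{\sqrt{1-|\zeta|^2}}<0.081.$$

Thus $|P|$ and $\|R\|$ lie in $[0.9,1.1]$ on this disc. The function $G=R/P$ is holomorphic there, and $\bigl|\|G\|^2-1\bigr|\le2.72\,\Delta$.

**The mean value property.** Since $\langle G\rangle_\rho=G(0)$,

$$\bigl\langle\|G-G(0)\|^2\bigr\rangle_\rho=\bigl\langle\|G\|^2\bigr\rangle_\rho-\|G(0)\|^2\le2.72\bigl(\langle\Delta\rangle_\rho+\Delta(0)\bigr)\le2.72\sqrt{2B}\le31\delta.$$

We have $D(R(0),R(\zeta))\le\|G(\zeta)-G(0)\|/\|G(0)\|$ and $\|G(0)\|\ge9/11$. The circle average of $D^2(R(0),R(\zeta))$ is therefore at most $50\delta$. On at least $9/10$ of the circle, this quantity is at most $500\delta$.

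Take $\zeta$ uniform on the circle and let $\psi'$ be the normalization of $\psi+\zeta\xi/\sqrt r$. It has the required law, and

$$N_y(\psi')^2=N(\zeta)^2(1+\rho^2/r)^{-r}\ge0.81\,e^{-\rho^2}>0.8.$$

Both conclusions hold with probability at least $\frac{54}{64}\cdot\frac9{10}>\frac34$. ∎

## Appendix C: Proofs of Theorems 3 and 4

We use the inequality $8\delta+\sqrt{500\delta}\le23\sqrt\delta$, valid for $\delta\le10^{-3}$.

**Theorem 3.** Suppose the bound fails. Take $V=\phi^\perp$ and $\eta=e^{i\chi}\psi$, with $\chi$ minimizing the error. The protocol is then $\delta$-accurate for $\delta=10^{-7}/r$.

Call $(y,\psi)$ *bad* if $D(R_y(\psi),\psi)>4\delta$. By Lemma 1, this has probability at most $1/16$. Draw $\psi'$ as in Lemma 2 with $t=\tau$. Under the unweighted average, $\psi'$ is also Haar-random. Hence

$$\Pr\bigl[(y,\psi')\text{ is bad},\ N_y(\psi')^2\ge0.8N_y(\psi)^2\bigr]\le\tfrac54\,\bar{\mathbb E}\bigl[N_y(\psi')^2\,\mathbf 1_{(y,\psi')\text{ bad}}\bigr]\le\tfrac5{64}.$$

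Since $\frac34>\frac1{16}+\frac5{64}$, there is an outcome for which the conclusions of Lemma 2 hold and neither pair is bad. The triangle inequality gives

$$\sqrt\tau=D(\psi,\psi')\le8\delta+\sqrt{500\delta}\le23\sqrt\delta.$$

Thus $\delta\ge\tau/529>10^{-7}/r$, a contradiction. ∎

**Theorem 4.** We may assume $W_2(\nu,\mu)<10^{-3}\alpha\beta$. Take any $\delta$ with $W_2(\nu,\mu)/(\alpha\beta)<\delta\le10^{-3}$. An optimal coupling makes the protocol $\delta$-accurate, with $V=\mathbb C^d$ and $\eta$ Haar-random in $\phi^\perp$.

In dimension $d'$, a ball $\{D^2\le t\}$ has Haar measure $t^{d'-1}$. Draw Haar states $\psi_1,\psi_2,\dots$ in $\mathbb C^d$, independently of one another and of $(y,\psi,\eta)$. Let $\psi'$ be the first one with $D^2(\psi,\psi')\le\tau$.

Its index has mean $\tau^{-(d-1)}$, so it exceeds $L=8\tau^{-(d-1)}$ with probability at most $1/8$. Given $(y,\psi)$, the state $\psi'$ is uniform in the ball. This law is a mixture of those in Lemma 2.

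By both lemmas, with probability at least $\frac34-\frac1{16}-\frac18=\frac9{16}$, the state $\eta$ is within distance $23\sqrt\delta$ of a member of

$$\{R_{y'}(\psi_i):\ y'\text{ an accepted record},\ i\le L\}.$$

This set lies in $\phi^\perp$, has at most $2^mL$ members, and is independent of $\eta$. The union bound gives

$$\frac9{16}\le8\cdot2^m\,\tau^{-(d-1)}(529\delta)^{d-2}.$$

Rearranging,

$$\delta\ge\frac{\tau}{529}\left(\frac{9\tau}{128\cdot2^m}\right)^{1/(d-2)}.$$

Use $\tau\ge1/(10001r)$ and $d\ge4$, and let $\delta$ decrease to $W_2(\nu,\mu)/(\alpha\beta)$. ∎

## Appendix D: Proof of Theorem 5

The number $\lambda=1-\varepsilon_*$ is the largest eigenvalue of

$$\begin{pmatrix}\alpha^2&\alpha\beta\sqrt\pi/2\\ \alpha\beta\sqrt\pi/2&\beta^2\end{pmatrix}.$$

A standard complex Gaussian $Z$ has $\mathbb E|Z|^2=1$ and $\mathbb E|Z|=\sqrt\pi/2$. Hence, for $a,b\ge0$,

$$\mathbb E(\alpha a|Z|+\beta b)^2\le\lambda(a^2+b^2), \tag{7}$$

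with equality at the positive top eigenvector.

**Lower bound.** Normalize the Frobenius norms so that $\sum_y\|K_y\|_F^2=1$. The length and direction of a standard complex Gaussian vector $g$ are independent. We may therefore describe the output as $K_yg$, with $(y,g)$ weighted by $\|K_yg\|^2$.

Write $K_yg=h_y(g)\phi+B_yg$, where $B_y$ maps into $\phi^\perp$. Put $a_y=\|h_y\|$ and $b_y=\|B_y\|_F$, so that $\sum_y(a_y^2+b_y^2)=1$.

Fix an integer $k$. Let $\Pi_y$ project onto $k$ leading left singular vectors of $B_y$ in $\phi^\perp$, and put $C_y=(I-\Pi_y)B_y$. Then $\|C_y\|_{\rm op}^2\le b_y^2/k$. Under the unweighted Gaussian law,

$$\mathbb E\bigl(\|C_yg\|-\|C_y\|_F\bigr)^2\le\frac{\operatorname{Var}\|C_yg\|^2}{\|C_y\|_F^2}\le\|C_y\|_{\rm op}^2\le\frac{b_y^2}k.$$

The resulting bound is trivial if $C_y=0$.

For a unit vector $v\in\phi^\perp$ and Haar-random $\eta\in\phi^\perp$, we have $\Pr[|\langle v|\eta\rangle|^2>t]\le e^{-(d-2)t}$. Integrating the union bound over at most $k2^m$ singular vectors gives

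$$\mathbb E\max_y\|\Pi_y\eta\|^2\le\frac{k\,(1+\ln(k2^m))}{d-2}=o(1).$$

In any coupling,

$$|\langle\alpha\phi+\beta\eta|K_yg\rangle|\le\bigl(\alpha|h_y(g)|+\beta b_y\bigr)+\bigl|\|C_yg\|-\|C_y\|_F\bigr|+\|\Pi_y\eta\|\,\|K_yg\|.$$

Divide by $\|K_yg\|$ and take $L^2$ norms under the weighted law. Minkowski's inequality and Eq. (7) yield

$$\sqrt{1-W_2^2(\nu,\mu)}\le\sqrt\lambda+k^{-1/2}+o(1),$$

uniformly over protocols. Let $n\to\infty$ and then $k\to\infty$.

**Upper bound.** Let $(a,b)$ be the positive unit top eigenvector. For $x,j\in\mathbb Z_d$, set

$$K_{x,j}=\frac1d\left(a\sqrt d\,e^{2\pi ij/d}|\phi\rangle\langle x|+bI\right).$$

The cross terms cancel on summing over $j$, so $\sum K_{x,j}^\dagger K_{x,j}=I$. The record has $2n$ bits.

Take $\psi$ Haar-random and $x,j$ uniform, and write $\psi_x=\langle x|\psi\rangle$. The output ensemble is the law of $u=dK_{x,j}\psi$, weighted by $\|u\|^2$. Compare it with the similarly weighted law of

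$$v=a\sqrt d\,e^{2\pi ij/d}\psi_x\,\phi+b\,\psi^\perp.$$

Both vectors have mean squared norm one, and $\mathbb E\|u-v\|^2\le2/d$ by Eq. (2). Couple the two laws on their common weight $\min(\|u\|^2,\|v\|^2)$. Their squared Wasserstein distance is then at most

$$\mathbb E\|u-v\|^2+\mathbb E\bigl|\|u\|^2-\|v\|^2\bigr|=o(1).$$

Under the weight $\|v\|^2=a^2d|\psi_x|^2+b^2$, the seed remains Haar-random, and $j$ remains uniform and independent of $(x,\psi)$. Put $\eta=e^{-2\pi ij/d-i\arg\psi_x}\psi^\perp$. An additional uniform phase in $[0,2\pi/d)$ makes $\eta$ exactly Haar-random and moves it by $o(1)$.

The weighted mean fidelity between $v$ and $\alpha\phi+\beta\eta$ is $\mathbb E(\alpha a\sqrt d\,|\psi_x|+\beta b)^2$. It tends to $\lambda$, because $\mathbb E\,d|\psi_x|^2=1$ and $\mathbb E\sqrt d\,|\psi_x|\to\sqrt\pi/2$. ∎

## Appendix E: Proof of Lemma 6

**Moments of one block.** Under $p$, the variables $w_\ell$ are independent, and each has a law invariant under multiplication by $i$.

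Given at most four distinct binary strings, some polynomial over $\mathbb F_2$ of degree at most two equals one on a chosen string and zero on the others. To see this, separate the chosen string from two of the others by an affine function, separate it from the last by another, and multiply. The signs in Eq. (3), including a uniform global sign absorbed from $i^a$, are thus four-wise independent.

Writing $v_x$ for the amplitudes of $\psi^{\otimes k_\ell}$, we obtain

$$\mathbb E|w_\ell|^2=1,\qquad \mathbb E|w_\ell|^4\le2+\Bigl|\sum_xv_x^2\Bigr|^2\le3.$$

Hölder's inequality gives $\mathbb E|w_\ell|\ge1/\sqrt3$.

**The estimation problem.** For an angle $\vartheta$, let $p_\vartheta=|f(e^{i\vartheta})|^2p$. This is a product probability distribution, since $\mathbb E|1+e^{ik_\ell\vartheta}w_\ell|^2=2$. Apply Parseval's identity to $(z-e^{i\hat\vartheta})f(z)$. For any function $\hat\vartheta(\omega)$, it gives

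$$\mathbb E_p\sum_s|f_{s-1}-e^{i\hat\vartheta}f_s|^2=\int_0^{2\pi}\mathbb E_{p_\vartheta}\bigl|e^{i\vartheta}-e^{i\hat\vartheta}\bigr|^2\,\frac{d\vartheta}{2\pi}. \tag{8}$$

Put $Z_\ell=\bar w_\ell/|w_\ell|$, with $Z_\ell=0$ if $w_\ell=0$. Expand $|1+e^{ik_\ell\vartheta}w_\ell|^2Z_\ell$. Invariance under $w_\ell\mapsto iw_\ell$ removes all terms but one, leaving

$$\mathbb E_{p_\vartheta}Z_\ell=\gamma_\ell e^{ik_\ell\vartheta},\qquad\gamma_\ell=\tfrac12\mathbb E_p|w_\ell|\ge1/\sqrt{12}.$$

Blocks of size $2^j$ share the same value $\gamma$. Let $\varphi_j$ be the argument of the average of their $Z_\ell$, with $\arg0=0$. If this average is within $\gamma/2$ of its mean, then $\varphi_j$ is within $\pi/6$ of $2^j\vartheta$ on the circle. Hoeffding's inequality, applied to the real and imaginary parts, bounds the failure probability by

$$4\exp\bigl(-384(J-j)\gamma^2/16\bigr)\le4e^{-2(J-j)}.$$

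**Combining the scales.** Say that an angle $x$ *passes scale $j$* if $2^jx$ is within $\pi/6$ of $\varphi_j$. Choose $\hat\vartheta$ to pass the longest possible initial run of scales. Let $h$ be the length of the initial run passed by $\vartheta$.

Then $2^j(\hat\vartheta-\vartheta)$ is within $\pi/3$ of zero on the circle for every $j<h$. Doubling an angle of size at most $\pi/3$ causes no wraparound. Induction on $j$ therefore gives

$$|e^{i\hat\vartheta}-e^{i\vartheta}|\le(2\pi/3)\,2^{-h}.$$

This also holds for $h=0$. Since $\Pr[h=j]\le4e^{-2(J-j)}$ for $j<J$,

$$\mathbb E_{p_\vartheta}|e^{i\hat\vartheta}-e^{i\vartheta}|^2\le\Bigl(\frac{2\pi}3\Bigr)^24^{-J}\Bigl(1+4\sum_{q\ge1}(4/e^2)^q\Bigr)<26\cdot4^{-J}.$$

Substitution in Eq. (8) completes the proof. ∎

## Appendix F: Proof of Theorem 7

If $\phi$ and $\psi$ are parallel, the errors in (a) and (b) vanish. Otherwise $\Phi_\chi=\alpha\phi+\beta e^{i\chi}\psi$ is never zero. We use $\min(\alpha,\beta)\le\sqrt2\,\alpha\beta$ throughout.

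For $r<1536$, output the state with the larger weight. Choosing $\chi$ with $\|\Phi_\chi\|\ge1$ shows that the error is at most $\min(\alpha,\beta)$, which suffices for (a) and (b). For larger $r$, take the largest $J$ with $768\cdot2^J\le r$. Then $2^{-J}<1536/r$.

**(a)** For scalars $A,B$, comparison with $A\Phi_\chi$ and with $e^{-i\chi}B\Phi_\chi$ gives

$$\operatorname{dist}(\alpha A\phi+\beta B\psi,\mathbb C\Phi_\chi)\le\min(\alpha,\beta)\,|B-e^{i\chi}A|. \tag{9}$$

Each record contributes $\|\Psi\|^2\mathrm{err}^2\le\operatorname{dist}^2(\Psi,\mathbb C\Phi_{\hat\vartheta})$ to the mean-square error. Equations (4) and (9), with Lemma 6, give

$$\mathbb E\,\mathrm{err}^2\le26\min(\alpha,\beta)^2\,4^{-J}.$$

The arithmetic costs $O(r\log r)$ gates and the queue costs $O(nr^2)$. Step 4 costs $O(\sum_\ell n^2k_\ell^2)=O(n^2r^2)$ gates and recorded bits. Unused copies are unentangled with the output, and measuring them adds at most $nr$ bits.

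**(b)** Add a second family of blocks, with flags $b'_\ell$. In Step 1, also measure $s'=1-b_0+\sum_{\ell\ge1} k_\ell b'_\ell$. Use a queue of $s'$ copies of $\phi$ to fill these blocks and, when $b_0=0$, the output slot. Then erase $b_0$ and measure both families.

Let $g$, $\omega'$ and $\hat\vartheta'$ be the polynomial, record and estimate for the second family. The output is

$$\sqrt{p(\omega)p(\omega')}\,\bigl(\alpha f_sg_{s'-1}\phi+\beta f_{s-1}g_{s'}\psi\bigr).$$

Take $\chi=\hat\vartheta-\hat\vartheta'$. Parseval's identity in two variables gives

$$\sum_{s,s'}|f_{s-1}g_{s'}-e^{i\chi}f_sg_{s'-1}|^2=\iint\bigl|e^{i(\vartheta-\hat\vartheta)}-e^{i(\vartheta'-\hat\vartheta')}\bigr|^2\,|f(e^{i\vartheta})|^2|g(e^{i\vartheta'})|^2\,\frac{d\vartheta\,d\vartheta'}{4\pi^2}.$$

By $|x-x'|^2\le2|x-1|^2+2|x'-1|^2$ and Appendix E, its mean is at most $104\cdot4^{-J}$. Now apply Eq. (9).

**(c)** Test each copy with the projector $I-|\phi\rangle\langle\phi|$, and accept if all pass. The acceptance probability is $\mathbb E(1-|\langle\phi|\psi\rangle|^2)^r\ge1-r/d$. On acceptance we hold $r$ copies of $\psi^\perp$, which is Haar-random in $\phi^\perp$.

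Apply (a), and multiply the $\phi$ component of the output by $e^{-2\pi ij/r}$ for a uniform $j\in\mathbb Z_r$. The result is within root-mean-square distance $O(\alpha\beta/r)$ of

$$\alpha\phi+\beta e^{i(\chi+2\pi j/r)}\psi^\perp.$$

In the coupling, add an independent uniform angle in $[0,2\pi/r)$. This moves the state by at most $2\pi\alpha\beta/r$. It also makes the total phase uniform and independent of $\psi^\perp$, so the resulting law is exactly $\mu$. ∎

## References

[1] B. Zhang, P. Xu, X. Chen and Q. Zhuang, Generative quantum machine learning via denoising diffusion probabilistic models, Phys. Rev. Lett. **132**, 100602 (2024).

[2] H. Cao, K. Zhang, D. Tao and Z. Su, Mitigating barren plateaus in quantum denoising diffusion probabilistic models, arXiv:2512.06695.

[3] U. Alvarez-Rodriguez, M. Sanz, L. Lamata and E. Solano, The forbidden quantum adder, Sci. Rep. **5**, 11983 (2015).

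[4] M. Oszmaniec, A. Grudka, M. Horodecki and A. Wójcik, Creating a superposition of unknown quantum states, Phys. Rev. Lett. **116**, 110403 (2016).

[5] M. Doosti, F. Kianvash and V. Karimipour, Universal superposition of orthogonal states, arXiv:1708.04360.

[6] Z. Gavorová, Topologically driven no-superposing theorem with a tight error bound, Quantum **9**, 1916 (2025); arXiv:2111.02391.

[7] R. Mo, B. Zhang and Q. Zhuang, Measurement-induced overconcentration in quantum generative models, arXiv:2607.10055.

[8] Q. H. Tran, K. Chinzei, Y. Endo and H. Oshima, Universality of many-body projected ensemble for learning quantum data distribution, arXiv:2601.18637.

[9] D. Bruß and C. Macchiavello, Optimal state estimation for d-dimensional quantum systems, Phys. Lett. A **253**, 249 (1999).

[10] L. M. Ioannou and M. Mosca, Universal quantum computation in a hidden basis, arXiv:0810.2780.

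[11] W. Kretschmer, The quantum supremacy Tsirelson inequality, Quantum **5**, 560 (2021).

[12] E. Goldin and M. Zhandry, Translating between the common Haar random state model and the unitary model, arXiv:2503.11634.

[13] E. Tang, J. Wright and M. Zhandry, Conjugate queries can help, arXiv:2510.07622.

[14] B. L. Higgins et al., Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements, New J. Phys. **11**, 073023 (2009).

[15] S. Kimmel, G. H. Low and T. J. Yoder, Robust calibration of a universal single-qubit gate set via robust phase estimation, Phys. Rev. A **92**, 062315 (2015).
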